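\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LTL}{\textsc{ltl}\xspace}
\newcommand{\QLTL}{\textsc{qltl}\xspace}
\newcommand{\MSO}{\textsc{mso}\xspace}
\newcommand{\MSOP}{\textsc{mso}$[\Psi]$\xspace}
\newcommand{\X}{\mathtt{X}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\U}{\mathtt{U}}
\newcommand{\hole}{\bullet}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\syn}{\mathsf{syn}}
\newcommand{\Pres}{\mathsf{Pres}}
\newcommand{\Mem}{\mathsf{Mem}}

\title{The Derived Connectives of QLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

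\begin{document}
\maketitle

\begin{abstract}
We characterize the operations on $\omega$-regular languages that can be defined in classic QLTL by a fixed formula with a hole. Over fixed finite sets of variables, they are exactly those that are computable in elementary time on B\"uchi automata and increase the number of residuals by at most an elementary function. It follows that every quantifier prefix of Behavioral QLTL is an abbreviation in classic QLTL. In particular, given the input and output variables, LTL realizability is the truth of one classic formula in which the specification is inserted unchanged. We also show two limits. Realizability cannot be defined if the hole must stay outside temporal operators. And a fixed formula can define the executions of a winning strategy for all realizable safety and co-safety goals, but not for all realizable LTL goals.
\end{abstract}

\section{Introduction}

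An old ambition of AI is to obtain plans by ordinary logical reasoning~\cite{Green69}. For goals and domains written in Linear-time Temporal Logic (\LTL), the natural candidate is its second-order extension \QLTL~\cite{SVW87}. Conformant planning fits this logic well~\cite{CDV02}. If $Y$ are the actions and $X$ the variables of the environment, a conformant plan for $\psi$ exists exactly when $\exists Y\forall X\psi$ is true.

Conditional planning and reactive synthesis~\cite{PR89} seem not to fit. In $\forall X\exists Y\psi$ the choice of $Y$ may use the future of $X$, which no plan can do. De Giacomo and Perelli~\cite{DP21} ask whether classic \QLTL can nevertheless replace the special reasoning task of realizability, and argue that this mismatch makes it unsuitable. They introduce \emph{Behavioral} \QLTL, whose Skolem functions see only the past and the present.

To settle their question one has to say what counts as an encoding. A translation that may inspect $\psi$ can solve the synthesis problem itself and print the answer. The conformant encoding does nothing of the kind: it places $\psi$, unchanged, in the fixed \emph{context} $\exists Y\forall X\,\hole$. This is also the sense in which ``eventually'' and ``globally'' are derived connectives. So we ask which operations on specifications are derived connectives of \QLTL, and whether behavioral quantification is one of them.

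In this paper we give a complete answer. Fix the variables of the argument and of the result. An operation on $\omega$-regular languages is defined by a context if, and only if, it is computable in elementary time and the number of residuals of the result is elementarily bounded by that of the argument (Theorem~\ref{thm:main}). For yes/no questions the second condition is void. Thus contexts \emph{capture elementary time}: every property of $\omega$-regular languages decidable within a fixed tower of exponentials is the truth of a fixed formula around the specification.

Every behavioral and weak-behavioral prefix meets both conditions (Theorem~\ref{thm:behavioral}). Hence \LTL synthesis, and the forms of planning under full, partial and hierarchical observation expressed in~\cite{DP21}, are all instances of classic satisfiability in the same sense as conformant planning. Two parts of the intuition behind~\cite{DP21} survive, and we prove both. No context defines realizability if it evaluates the specification only at the initial instant (Theorem~\ref{thm:flat}). And no context defines the executions of a winning strategy for every realizable \LTL goal, although one does so for safety and co-safety goals (Theorem~\ref{thm:plans}).

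The difficulty is that a context has a fixed size and can only ask which traces satisfy its argument. We show that such questions suffice to single out a time distance larger than an automaton for the argument. With this \emph{ruler} the context can guess the automaton, check it, and run an algorithm on it. For liveness properties such a distance may be impossible to define at any single instant, since finite prefixes may be irrelevant. We define it \emph{in the limit}, along infinitely many intervals at once. Moreover, a context can exchange factors in the middle of a trace only if they have the same length. The combinatorial core of the proof is that these exchanges, together with the residuals, already bound the whole syntactic congruence.

These are results on expressive power. Our contexts are large, depend on the sets of variables, and do not give faster algorithms.

\section{Quantified Linear-Time Temporal Logic}

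\paragraph{Syntax and semantics}
The formulas of \QLTL are given by
\[
\varphi ::= x \mid \neg\varphi \mid \varphi\wedge\varphi \mid \X\varphi \mid \varphi\,\U\,\varphi \mid \exists x\,\varphi ,
\]
with the usual abbreviations, including $\F$, $\G$ and $\forall$. They are interpreted on infinite traces. The formula $\exists x\,\varphi$ holds at instant $i$ of $\pi$ if $\varphi$ holds at instant $i$ of some trace that differs from $\pi$ at most on $x$. We write $\pi\models_{\mathtt C}\varphi$ for truth at instant $0$ in this \emph{classic} semantics.

Let $\psi$ have its free variables in a finite set $V$, let $\Sigma=2^V$, and let $\Lang(\psi)\subseteq\Sigma^\omega$ be its set of models. All operators look forward, so $\psi$ holds at instant $i$ of $\pi$ iff the suffix $\pi[i,\infty)$ is in $\Lang(\psi)$. The languages $\Lang(\psi)$ form the class $\Reg(\Sigma)$ of $\omega$-regular languages~\cite{SVW87}. We use the standard constructions on B\"uchi and parity automata~\cite{Tho97}.

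\paragraph{Residuals and the syntactic congruence}
The \emph{residual} of $L\in\Reg(\Sigma)$ by $u\in\Sigma^*$ is $u^{-1}L=\{w\mid uw\in L\}$. We write $u\sim v$ if $u^{-1}L=v^{-1}L$. The number $\ind(L)$ of residuals is finite. They are the states of the deterministic \emph{residual automaton}, which we take without an acceptance condition.

Residuals say little about liveness: every prefix-independent language has just one. For $u,v\in\Sigma^+$, let $u\approx v$ if, for all $x,g\in\Sigma^*$,
\[
xu\sim xv \qquad\text{and}\qquad x(ug)^\omega\in L \iff x(vg)^\omega\in L .
\]

\begin{theorem}[\cite{Arn85,PP04}]\label{thm:arnold}
For $\omega$-regular $L$, the relation $\approx$ is a congruence of finite index on $\Sigma^+$. If $u_i\approx v_i$ for all $i$, then $u_0u_1\cdots\in L$ iff $v_0v_1\cdots\in L$.
\end{theorem}

We call the last property \emph{saturation}, and write $\syn(L)$ for the index of $\approx$. By saturation and Ramsey's theorem, $L$ is a union of sets $UW^\omega$ with $U,W$ classes of $\approx$. So $L$ has a B\"uchi automaton with $O(\syn(L)^3)$ states.

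\paragraph{Elementary bounds}
Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. A quantity is \emph{elementary in} $n\ge1$ if it is at most $\exp_k(n)$ for a constant $k$. Constants may depend on the alphabets, but never on $L$.

\section{Contexts and Operators}

Fix finite sets of variables $V\neq\emptyset$ and $Z$, and let $\Sigma=2^V$ and $\Gamma=2^Z$.

\begin{definition}[Context]
A \emph{context} $C$ is a \QLTL formula that may contain occurrences of an extra atom $\hole$, the \emph{hole}. Counting the hole as an occurrence of every variable in $V$, the free variables of $C$ must belong to $Z$. For $\psi$ with free variables in $V$, the formula $C[\psi]$ is obtained by writing $\psi$ in place of each occurrence of the hole.
\end{definition}

Quantifiers of $C$ may bind variables of $\psi$, as in $\exists Y\forall X\,\hole$. The size of $C[\psi]$ is linear in that of $\psi$, and its language depends only on $\Lang(\psi)$.

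\begin{definition}[Operator]
An \emph{operator} is a function $\Phi:\Reg(\Sigma)\to\Reg(\Gamma)$. It is
\begin{itemize}
\item \emph{definable} if there is a context $C$ with $\Lang(C[\psi])=\Phi(\Lang(\psi))$ for all $\psi$;
\item \emph{elementary} if an elementary-time algorithm turns any B\"uchi automaton for $L$ into one for $\Phi(L)$;
\item \emph{residually bounded} if $\ind(\Phi(L))$ is elementary in $\ind(L)$.
\end{itemize}
\end{definition}

It is easier to write contexts in monadic second-order logic (\MSO) over $(\mathbb N,<)$. We allow variables for $\omega$-words over any finite alphabet, as a shorthand for tuples of sets. The logic \MSOP has in addition the atoms $\Psi(t,w)$, where $t$ is a position and $w$ ranges over $\Sigma^\omega$. Given $L$, this atom means $w[t,\infty)\in L$.

\begin{lemma}\label{lem:mso}
An operator $\Phi$ is definable iff there is a formula $\varphi(\pi)$ of \MSOP that defines $\Phi(L)$ for every $L\in\Reg(\Sigma)$.
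\end{lemma}

\begin{proof}
From left to right, use the standard translation of \QLTL into \MSO. The hole evaluated at instant $t$ becomes $\Psi(t,w)$, where $w$ is the current interpretation of $V$.

From right to left, represent sets by fresh propositional variables, and positions by fresh variables that are true exactly once. Copy the free variables into fresh ones as well. Then $s<t$ becomes $\F(s\wedge\X\F t)$, and membership of $t$ in the set $p$ becomes $\F(t\wedge p)$. If $w$ is represented by $(w_v)_{v\in V}$, then $\Psi(t,w)$ becomes
\[
\exists V\Big(\G\bigwedge_{v\in V}(v\leftrightarrow w_v)\ \wedge\ \F(t\wedge\hole)\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:necessary}
Every definable operator is elementary and residually bounded.
\end{theorem}

\begin{proof}
Take $\varphi$ from Lemma~\ref{lem:mso} and consider, for each subformula, the language of valuations that satisfy it. For $\Psi(t,w)$, a B\"uchi automaton is obtained from one for $L$ by waiting for the position $t$, and there are at most $\ind(L)+2$ residuals. The other atoms give fixed languages.

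The language of $\varphi$ is built from these by a fixed number of intersections, complements and letter-to-letter projections. Each takes at most exponential time on B\"uchi automata. Complement preserves the number of residuals, and intersection at most multiplies these numbers. For a projection $h$, the residual $u^{-1}h(K)$ is the union of the sets $h(v^{-1}K)$ with $h(v)=u$. So $\ind(h(K))\le2^{\ind(K)}$.
\end{proof}

The next two sections prove the converse.

\section{Measuring a Specification}\label{sec:rulers}

From now on, ``formula'' means a formula of \MSOP that does not depend on $L$.

\subsection{Exact and limit definability}

An \emph{interval} is a finite nonempty set $J$ of consecutive positions, and $z[J]$ is the factor of $z$ on $J$. A \emph{chain} is an infinite set of pairwise disjoint intervals. It is represented in \MSO by the sets of their first and last positions. A \emph{subchain} is an infinite subset of a chain. ``Almost all'' means all but finitely many.

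\begin{definition}
A \emph{family} $K$ over an alphabet $\Delta$ assigns a language $K_L\subseteq\Delta^+$ to each $L\in\Reg(\Sigma)$. It is \emph{exactly definable} if a formula $\kappa(J,z)$ expresses $z[J]\in K_L$ for intervals $J$. It is \emph{limit definable} if a formula $\kappa(I,z)$ expresses, for chains $I$, that $z[J]\in K_L$ for almost all $J\in I$.
\end{definition}

An exactly definable family is limit definable. The two notions have the same closure properties.

\begin{lemma}\label{lem:closure}
Read ``definable'' either as exactly definable throughout, or as limit definable throughout.
\begin{enumerate}
\item Let $K^1,\dots,K^r$ be definable. Let $\chi$ be an \MSO sentence on finite words with extra atoms $y[s,t]\in K^j_L$, where $y$ is the word itself or a quantified labeling, and the atom is false if $s>t$. Then the family of nonempty words satisfying $\chi$ is definable.
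\item If $K$ is a definable family over $\Delta\cup\{\#\}$, with $\#\notin\Delta$, then so is the family $\{u\in\Delta^+\mid u\#^j\in K_L\text{ for some }j\ge0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the exact case, relativize $\chi$ to $J$ for item 1, and quantify over an extension of $J$ to the right for item 2.

Consider item 1 in the limit case. Represent a position variable $s$ by a set with exactly one element $s_J$ in each $J\in I$, and a labeling by an $\omega$-word. By induction, we associate with each subformula $\chi$ a formula $\chi^\infty$ saying that $\chi$ holds in almost all $J\in I$.
\begin{itemize}
\item For ordinary atoms, this is expressible in \MSO.
\item For $y[s,t]\in K^j_L$, say that $s_J\le t_J$ for almost all $J$, and apply the formula for $K^j$ to the chain of nonempty intervals $[s_J,t_J]$.
\item Conjunction commutes with ``almost all''. So does existential quantification, since witnesses in disjoint intervals can be combined.
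\item $\neg\chi$ holds in almost all $J\in I$ iff no subchain of $I$ satisfies $\chi^\infty$.
\end{itemize}

For item 2, say that every subchain of $I$ has a further subchain with the following property: its intervals can be extended to the right, remaining disjoint, so that the formula for $K$ holds when the added positions are labeled $\#$. If almost all factors $z[J]$ have a padding in $K_L$, a sparse enough subchain leaves room for these paddings. Otherwise, the subchain of factors without such a padding refutes the statement.
\end{proof}

\begin{definition}[Ruler]
A function $n:\Reg(\Sigma)\to\{1,2,\dots\}$ is an \emph{exact ruler} (a \emph{limit ruler}) if the family of all words of length $n(L)$ is exactly definable (limit definable).
\end{definition}

We often write $n$ for $n(L)$. By Lemma~\ref{lem:closure}, a sum of rulers of one kind is a ruler of that kind, and ``the length is at most $n$'' is definable in the corresponding sense. The next lemma is Stockmeyer's counter construction~\cite{Sto74}, which Lemma~\ref{lem:closure} makes available in the limit too.

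\begin{lemma}\label{lem:compute}
Let $n$ be an exact (limit) ruler.
\begin{enumerate}
\item For every $k$ there is an exact (limit) ruler that is at least $\exp_k(n)$.
\item If a fixed language $H\subseteq\Delta^+$ is decidable in elementary time, then the family $\{u\in H\mid |u|\le n(L)\}$ is exactly (limit) definable.
\end{enumerate}
\end{lemma}

\begin{proof}
A word has length $n2^n$ iff it can be cut into segments of length $n$ and labeled with bits so that the segments spell $0,1,\dots,2^n-1$. This says that the first segment is all zeros, that the last is the only one that is all ones, and that a bit differs from the bit $n$ positions later iff all less significant bits of its segment are ones. By Lemma~\ref{lem:closure}, $n2^n$ is a ruler. Iterating gives item 1.

For item 2, take a one-tape Turing machine for $H$. By item 1 there is a ruler $N>n$ that exceeds its space on inputs of length at most $n$. Consider the words $u\#^j$, with $|u|\le n$, that can be labeled with an accepting computation on $u$, one configuration in each segment of length $N$. The first configuration is aligned with $u$, and each step is checked by comparing the neighborhoods of positions at distance $N$. This family is definable by item 1 of Lemma~\ref{lem:closure}, and item 2 of that lemma removes the padding.
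\end{proof}

\subsection{Measuring residuals}

Two prefixes of different lengths can be compared by making them end at the same instant. This is where we need the hole to occur under a temporal operator.

\begin{lemma}\label{lem:residual}
\begin{enumerate}
\item There is an exact ruler that is at least $\ind(L)$.
\item If $K$ is limit definable and every $K_L$ is regular, there is a limit ruler that is at least the size of the minimal deterministic automaton of $K_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\ell\ge1$ \emph{long} if every word of length $\ell$ is $\sim$-equivalent to a shorter word. The number $\ind(L)$ is long, since a word of that length has two equivalent prefixes. Let $n$ be the least long number. By repeatedly shortening its prefix of length $n$, every word is equivalent to one of length less than $n$. Hence $\ind(L)\le|\Sigma|^n$.

The length of $[s,t)$ is long iff for every $z$ there are $z'$ and $s'$, with $s<s'\le t$, such that
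\[
\Psi(s,w)\leftrightarrow\Psi(s',w')
\]
for all $w,w'$ that agree with $z,z'$, respectively, before $t$, and with each other from $t$ on. Requiring also that no proper initial subinterval has long length, we see that $n$ is an exact ruler. Lemma~\ref{lem:compute} gives item 1.

For item 2, define long numbers using the Myhill--Nerode equivalence of $K_L$. Write a word $u$ and a shorter word $v$ on two tracks as $(u,\$^iv)$, with $i\ge1$. Consider the words $(u,\$^iv)\#^j$ for which some $w\in\Delta^j$ puts exactly one of $uw$ and $vw$ in $K_L$. They form a limit definable family by item 1 of Lemma~\ref{lem:closure}. By item 2 of that lemma, so do the inequivalent pairs $(u,\$^iv)$. Being of least long length is an \MSO property in terms of these pairs. So the least long number $n$ is a limit ruler, and there are at most $(|\Delta|+1)^n$ equivalence classes. Apply Lemma~\ref{lem:compute} again.
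\end{proof}

\subsection{Measuring the syntactic congruence}

Exact rulers do not suffice in general. The formulas $\G\F(p\wedge\X^kq)$ all have one residual, so Theorem~\ref{thm:necessary} prevents a context from marking the instant $k$. We turn to limit rulers, starting from the part of $\approx$ that relates words of equal length:
\[
E_L=\{(u,v)\in(\Sigma\times\Sigma)^+\mid u\approx v\}.
\]
Each $E_L$ is regular, since $\approx$ is a congruence of finite index.

\begin{lemma}\label{lem:equal}
The family $E$ is limit definable.
\end{lemma}

\begin{proof}
Given a chain $I$ and $z,z'\in\Sigma^\omega$, consider the following statement of \MSOP.
\begin{quote}
$(*)$ There is $t_0$ such that $\Psi(t,w)\leftrightarrow\Psi(t,w')$ holds for every $t\ge t_0$, every finite or infinite $I'\subseteq I$ whose intervals lie in $[t,\infty)$, and all $w,w'$ that agree with $z,z'$, respectively, on $\bigcup I'$, and with each other elsewhere.
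\end{quote}
If $z[J]\approx z'[J]$ for almost all $J\in I$, then $(*)$ follows from saturation, taking $t_0$ beyond the exceptions.

Conversely, suppose $z[J]\not\approx z'[J]$ for infinitely many $J$, and fix any $t_0$. The classes of $\approx$ are regular, so their sets of lengths are ultimately periodic. Choose $P\ge1$ such that, for $\ell\ge P$, whether a given class contains a word of length $\ell$ depends only on $\ell$ modulo $P$. Take a subchain $I_0$ of inequivalent pairs on which four data are constant: the class of $z[J]$, the class of $z'[J]$, the first position of $J$ modulo $P$, and $|J|$ modulo $P$. Let $(u,v)$ be one of these pairs. We distinguish two cases.

Suppose that exactly one of $xuy$ and $xvy$ is in $L$, for some $x\in\Sigma^*$ and $y\in\Sigma^\omega$. Take $J\in I_0$ starting at some $s\ge t_0+|x|$. Write $x$ just before $J$ and $y$ after it. By saturation, $I'=\{J\}$ and $t=s-|x|$ refute $(*)$.

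Otherwise, exactly one of $x(ug)^\omega$ and $x(vg)^\omega$ is in $L$, for some $x,g\in\Sigma^*$. We first adjust the length of $g$. For $0\le j\le2P$, let $\gamma_j=(vg)^j(ug)^{2P-j}$. The words $x\gamma_0^\omega$ and $x\gamma_{2P}^\omega$ are the two words above. So for some $j<2P$, exactly one of $x\gamma_j^\omega$ and $x\gamma_{j+1}^\omega$ is in $L$. These two words are $x'(ug')^\omega$ and $x'(vg')^\omega$, where
\[
x'=x(vg)^j,\qquad g'=g(ug)^{2P-j-1}(vg)^j .
\]
Since $|g'|=2P|ug|-|u|$, we have $|g'|\ge P$ and $|g'|\equiv-|u|\pmod P$.

Choose a subchain $I'$ of $I_0$ that starts at some $s\ge t_0+|x'|$ and has gaps of length at least $P$. All these gaps have length congruent to $-|u|$. So each can be filled with a word equivalent to $g'$. Write $x'$ just before $s$. By saturation, $I'$ and $t=s-|x'|$ refute $(*)$.
\end{proof}

The relation $E_L$ never compares words of different lengths. We now show that little is lost.

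\begin{lemma}\label{lem:bound}
If $E_L$ has a deterministic automaton with $e$ states, then $\syn(L)$ is elementary in $e+\ind(L)$.
\end{lemma}

\begin{proof}
Let $R$ be the set of nonempty words that are lexicographically least among the words of the same length and the same class. A nondeterministic automaton can guess a smaller word and check the pair against $E_L$. So $R$ has a deterministic automaton with $k=2^{O(e)}$ states. Also, $R$ has at most $\syn(L)$ words of each length.

\emph{Step 1: every $r\in R$ has the form $xy^jz$, with $y\ne\varepsilon$, $|xy|\le k$ and $|z|\le2k$.}
If $|r|<k$, take $x=\varepsilon$, $j=0$ and any letter $y$. Otherwise, $r$ has a prefix $xy$, with $y\neq\varepsilon$ and $|xy|\le k$, such that $x$ and $xy$ lead to the same state. Write $r=xy^jy'r'$, where $xy^jy'$ is the longest common prefix of $r$ and $xy^\omega$, and $y'$ is a proper prefix of $y$.

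Suppose $|r'|>k$. Then $r'=r_1pr_2$, where $r_1$ and $p$ are nonempty and $p$ labels a loop in the run on $r$. For every $b$, the words
\[
x\,y^{a|p|}\,y'\,r_1\,p^{(b-a)|y|}\,r_2\qquad(0\le a\le b)
\]
belong to $R$ and have the same length. They are distinct, since they leave $xy^\omega$ at different positions. For $b=\syn(L)$ this is a contradiction. So $|r'|\le k$, and we take $z=y'r'$.

Let $c=2^{O(k)}$ be the number of triples $(x,y,z)$ satisfying the bounds of Step 1. A triple and a length determine $j$. Hence \emph{the words of any one length fall into at most $c$ classes}. Let $d=(c+\ind(L))!$.

\emph{Step 2: $y^j\approx y^{j+d}$ for all $y\in\Sigma^+$ and $j\ge2c+d$.}
For every $x$, the sequence of residuals by $xy^i$ has preperiod and period at most $\ind(L)$. Therefore
\begin{equation}\label{eq:linear}
xy^i\sim xy^{i+d}\qquad\text{for all } i\ge d .
\end{equation}
This gives the first condition in the definition of $\approx$.

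For the second, fix $x,g\in\Sigma^*$. The $c+1$ words $y^agy^{c-a}$, for $0\le a\le c$, have the same length. So $y^agy^{c-a}\approx y^{a+f}gy^{c-a-f}$ for some $a$ and some $f$ with $1\le f\le c-a$. Multiply by $y^{c-a}$ on the left and by $y^{a+f}$ on the right. With $h=y^cgy^c$, we obtain $hy^f\approx y^fh$. As $f$ divides $d$, the word $y^d$ commutes modulo $\approx$ with $h$, and hence with $h'=hy^{j-2c-d}$. Choose $i\ge1$ with $y^{di}\approx y^{2di}$, which exists because $\approx$ has finite index. Then
\begin{equation}\label{eq:loop}
(h'y^d)^i\approx (h')^iy^{di}\approx (h')^iy^{2di}\approx(h'y^{2d})^i .
\end{equation}
Now observe that
\[
x(y^jg)^\omega=xy^{j-c}(h'y^d)^\omega,\qquad
x(y^{j+d}g)^\omega=xy^{j-c+d}(h'y^{2d})^\omega .
\]
By \eqref{eq:linear}, \eqref{eq:loop} and saturation, one is in $L$ iff the other is.

By the two steps, every class contains a word $xy^jz$ given by one of $c$ triples and an exponent $j<2c+2d$. So $\syn(L)\le c(2c+2d)$.
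\end{proof}

\begin{theorem}\label{thm:ruler}
There is a limit ruler that is at least $\syn(L)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:residual} and~\ref{lem:equal}, there are limit rulers that bound $\ind(L)$ and the size of the minimal automaton of $E_L$. By Lemma~\ref{lem:bound}, $\syn(L)$ is elementary in their sum. Apply Lemma~\ref{lem:compute}.
\end{proof}

\section{The Definable Operators}

With a limit ruler we can follow a large automaton only from some unknown instant on. The initial part of the trace will be handled by a small automaton, which we can follow exactly.

A \emph{tracker} for a B\"uchi automaton $\A$ is a complete deterministic automaton $\B$, without acceptance condition, such that any two words leading to the same state of $\B$ give the same residual of $\Lang(\A)$. The residual automaton of $\Lang(\A)$ is a tracker. Being a tracker is decidable in elementary time: take the product of $\B$ with the subset automaton of $\A$, and compare the languages of the subsets reached together with the same state of $\B$.

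Fix a binary coding of automata that lists their states and transitions. An interval \emph{carries} a code, or the name of a state, if it is labeled with it followed by blanks. Fix also an exact ruler $n$ and a limit ruler $N$. The intervals $[in,(i+1)n)$ are called \emph{cells}. They are definable, since $n$ is exact.

\begin{definition}[Presentation]
Let $T$ be an infinite set of multiples of $n$ containing $0$. It cuts $\mathbb N$ into intervals called \emph{blocks}. A triple $(T,\beta,\alpha)$, with $\beta$ and $\alpha$ labelings, is a \emph{presentation} of a B\"uchi automaton $\A$ if:
\begin{enumerate}
\item on $\beta$, all cells carry the code of the same automaton $\B$;
\item almost all blocks have length at most $N$ and carry the code of $\A$ on $\alpha$;
\item $\B$ is a tracker for $\A$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pres}
For automata over a fixed alphabet, there is a formula $\Pres(T,\beta,\alpha)$ that defines the presentations. There is also a formula $\Mem(T,\beta,\alpha,w)$ that, on a presentation of $\A$, holds iff $w\in\Lang(\A)$.
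\end{lemma}

\begin{proof}
Mark the boundaries of cells and blocks on extra tracks. By Lemma~\ref{lem:compute}, we can apply any elementary-time test to a cell, or to two consecutive cells. We can require almost all blocks to have length at most $N$. We can then require any elementary-time test to succeed on almost all blocks, or on almost all pairs of consecutive blocks. For the latter, split the pairs into two chains and use the ruler $2N$.

The first two conditions on presentations are expressed by testing that neighbors carry the same valid code. The third is a test on almost all blocks, since each block begins with a cell. This gives $\Pres$.

The formula $\Mem$ says that one can write a state $b_i$ of $\B$ in the $i$-th cell, write a state $q_J$ of $\A$ in almost every block $J$, and flag infinitely many blocks, so that:
\begin{itemize}
\item[(a)] $b_0$ is initial, and $\B$ goes from $b_i$ to $b_{i+1}$ on the factor of $w$ in the $i$-th cell;
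\item[(b)] for almost all $J$, with successor $J'$, there is a path of $\A$ from $q_J$ to $q_{J'}$ that reads $w[J]$ and, if $J$ is flagged, visits an accepting state;
\item[(c)] for almost all $J$, some word leads $\B$ to the state in the first cell of $J$ and can lead $\A$ from an initial state to $q_J$.
\end{itemize}
These are tests of the kinds just described. If $w\in\Lang(\A)$, an accepting run of $\A$ and the run of $\B$ provide the labelings.

Conversely, suppose they exist. Take a block $J$ beyond all exceptions, starting at $t$. By (b), $\A$ accepts $w[t,\infty)$ from $q_J$. So the word $u$ given by (c) satisfies $u\,w[t,\infty)\in\Lang(\A)$. By (a), the words $u$ and $w[0,t)$ lead $\B$ to the same state. Since $\B$ is a tracker, $w\in\Lang(\A)$.
\end{proof}

\begin{theorem}\label{thm:main}
An operator $\Phi:\Reg(\Sigma)\to\Reg(\Gamma)$ is definable by a \QLTL context if, and only if, it is elementary and residually bounded. A context can be computed from an algorithm for $\Phi$ and the two elementary bounds.
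\end{theorem}

\begin{proof}
The left to right direction is Theorem~\ref{thm:necessary}. For the other, fix an elementary-time algorithm for $\Phi$.

For each $L$, let $\A_1$ be a B\"uchi automaton for $L$ with $O(\syn(L)^3)$ states, and let $\A_2$ be the output of the algorithm on $\A_1$. Let $\B_1$ and $\B_2$ be the residual automata of $L$ and $\Phi(L)$. As $\Phi$ is residually bounded, the codes of $\B_1$ and $\B_2$ have length elementary in $\ind(L)$. By Lemmas~\ref{lem:residual} and~\ref{lem:compute}, some exact ruler $n$ bounds both lengths. The codes of $\A_1$ and $\A_2$ have length elementary in $\syn(L)$. By Theorem~\ref{thm:ruler} and Lemma~\ref{lem:compute}, some limit ruler $N$ exceeds both lengths by at least $n$. Hence $\A_1$ and $\A_2$ have presentations with the same $T$: let the block length be the least multiple of $n$ that accommodates both codes.

Let $\varphi(\pi)$ say that there are presentations $(T,\beta_1,\alpha_1)$ over $\Sigma$ and $(T,\beta_2,\alpha_2)$ over $\Gamma$ such that:
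\begin{enumerate}
\item $\forall w\,\big(\Mem(T,\beta_1,\alpha_1,w)\leftrightarrow\Psi(0,w)\big)$;
\item in almost all blocks, the automaton on $\alpha_2$ is the output of the algorithm on the automaton on $\alpha_1$;
\item $\Mem(T,\beta_2,\alpha_2,\pi)$.
\end{enumerate}
This is a formula by Lemmas~\ref{lem:compute} and~\ref{lem:pres}. We have just seen that presentations satisfying conditions 1 and 2 exist. For any such pair, the first automaton recognizes $L$, so the second recognizes $\Phi(L)$. Thus $\varphi(\pi)$ holds iff $\pi\in\Phi(L)$, and Lemma~\ref{lem:mso} gives the context. All the constructions are effective.
\end{proof}

When $Z=\emptyset$, there is only one trace over $\Gamma$. The two languages over $\Gamma$ are then truth values, and each has one residual.

\begin{corollary}\label{cor:capture}
Let $\mathcal P\subseteq\Reg(\Sigma)$. There is a closed context $C$ such that $C[\psi]$ is true exactly when $\Lang(\psi)\in\mathcal P$ if, and only if, membership in $\mathcal P$ is decidable in elementary time on B\"uchi automata.
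\end{corollary}

\section{Behavioral QLTL within QLTL}

Let $\wp=\forall X_1\exists Y_1\dots\forall X_m\exists Y_m$, where some blocks of variables may be empty. Let $Z$ be a set of further variables, which remain free, and let $V$ consist of $Z$ and the variables of $\wp$.

We recall the two semantics of~\cite{DP21} in terms of strategies. A \emph{behavioral profile} is a tuple $\sigma=(\sigma_1,\dots,\sigma_m)$, where $\sigma_i$ chooses the current value of $Y_i$ from the past and current values of $X_1,\dots,X_i$. In a \emph{weak-behavioral profile}, $\sigma_i$ also sees the strict past of all the other universal variables. A profile, a trace $\pi$ over $Z$, and a trace over the universal variables determine an \emph{outcome} in $\Sigma^\omega$. The profile \emph{wins $L$ on $\pi$} if all its outcomes with $\pi$ belong to $L$. We write $\pi\models_{\mathtt B}\wp\psi$, respectively $\pi\models_{\mathtt{WB}}\wp\psi$, if some behavioral, respectively weak-behavioral, profile wins $\Lang(\psi)$ on $\pi$.\footnote{We read the conditions on Skolem functions in~\cite{DP21} as constraining their values up to the current instant, as the text there explains. Those functions also read the free variables. This makes no difference, because they are chosen after $\pi$.}

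Let $\Phi_{\mathtt B}(L)$ and $\Phi_{\mathtt{WB}}(L)$ be the sets of traces on which some profile of the corresponding kind wins $L$. The first of the following two lemmas is the known automata approach~\cite{KV01,DP21}, with the free variables kept as input.

\begin{lemma}\label{lem:belem}
$\Phi_{\mathtt B}$ and $\Phi_{\mathtt{WB}}$ are elementary operators.
\end{lemma}

\begin{proof}
Compute a deterministic parity automaton for $L$, with transition function $\delta$. Then $\Phi_{\mathtt{WB}}(L)$ is recognized by the alternating automaton with the same states and priorities whose transition from $q$ on $a\in\Gamma$ is
\[
\bigwedge_{x_1\subseteq X_1}\bigvee_{y_1\subseteq Y_1}\cdots\bigwedge_{x_m\subseteq X_m}\bigvee_{y_m\subseteq Y_m}\delta(q,a\cup x_1\cup y_1\cup\dots\cup x_m\cup y_m).
\]

For $\Phi_{\mathtt B}$ we use two facts. Alternating parity tree automata can be made nondeterministic in exponential time~\cite{MS95}. And from an alternating automaton on trees with directions $\Upsilon\times\Theta$ one obtains, with no new states, an automaton on trees with directions $\Upsilon$ that accepts a tree iff the first accepts its widening~\cite{KV01}. The \emph{widening} is the tree whose labels ignore the $\Theta$-components of the directions.

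We build automata $\A_i$ on trees with directions $2^{X_1\cup\dots\cup X_i}$, whose non-root nodes are labeled by subsets of $Z\cup Y_1\cup\dots\cup Y_i$. The automaton $\A_m$ checks that every branch, read with its directions, is in $L$. To get $\A_{i-1}$, make $\A_i$ nondeterministic, project out $Y_i$, and apply the second fact with $\Theta=2^{X_i}$. Thus $\A_{i-1}$ accepts a tree iff some $\sigma_i$ extends its widening to a tree accepted by $\A_i$. The automaton $\A_0$ has one direction and recognizes $\Phi_{\mathtt B}(L)$.

In both cases the alternating word automaton is finally converted to a B\"uchi automaton. The number of exponential steps depends only on $m$.
\end{proof}

\begin{lemma}\label{lem:bres}
$\ind(\Phi_{\mathtt B}(L))\le\exp_{m+1}(\ind(L))$ and $\ind(\Phi_{\mathtt{WB}}(L))\le\exp_2(\ind(L))$.
\end{lemma}

\begin{proof}
Fix $u\in\Gamma^*$ and a behavioral profile $\sigma$. For histories $h_i\in(2^{X_i})^{|u|}$, let $\tau_m(h_1,\dots,h_m)$ be the residual of $L$ by the resulting finite outcome. For $i=m,\dots,1$, let
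\[
\tau_{i-1}(h_1,\dots,h_{i-1})=\{\tau_i(h_1,\dots,h_i)\mid h_i\in(2^{X_i})^{|u|}\}.
\]
The \emph{type} of $u$ is the set of values of $\tau_0$ as $\sigma$ varies. There are at most $\exp_{m+1}(\ind(L))$ types. We show that words $u,u'$ of the same type give the same residual of $\Phi_{\mathtt B}(L)$.

Let $\sigma$ win on $u\pi$. Choose a profile $\sigma'$ whose value $\tau'_0$ on $u'$ equals the value $\tau_0$ of $\sigma$ on $u$. By induction on $i$, assign to all histories $h'_1,\dots,h'_i$ of length $|u'|$ a history $h_i=f_i(h'_1,\dots,h'_i)$ of length $|u|$, so that
\[
\tau_i(h_1,\dots,h_i)=\tau'_i(h'_1,\dots,h'_i).
\]
This is possible because the sets at level $i-1$ are equal.

Define a new profile that follows $\sigma'$ for the first $|u'|$ instants. After that, its $i$-th component computes $h_1,\dots,h_i$ from the histories it has seen, and acts as $\sigma_i$ would if these had been the first $|u|$ inputs. This profile is behavioral. Each of its outcomes on $u'\pi$ has the form $p'r$, where $pr$ is an outcome of $\sigma$ on $u\pi$ and $p\sim p'$. So it wins on $u'\pi$. The claim follows by symmetry.

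For weak-behavioral profiles, let $\tau_0$ be just the set of residuals reached over all histories. After the prefix, every component knows the whole history. So all of them can apply the same map to a history that reaches the same residual, and the argument goes through with at most $\exp_2(\ind(L))$ types.
\end{proof}

\begin{theorem}\label{thm:behavioral}
From $\wp$ and $Z$ one can compute contexts $C_{\mathtt B}$ and $C_{\mathtt{WB}}$ such that, for every \LTL formula $\psi$ over $V$ and every trace $\pi$ over $Z$,
\[
\pi\models_{\mathtt B}\wp\psi\iff\pi\models_{\mathtt C}C_{\mathtt B}[\psi],
\qquad
\pi\models_{\mathtt{WB}}\wp\psi\iff\pi\models_{\mathtt C}C_{\mathtt{WB}}[\psi].
\]
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:belem} and~\ref{lem:bres} with Theorem~\ref{thm:main}. The algorithms and the bounds are computable from $\wp$ and $Z$.
\end{proof}

A formula $\psi$ over inputs $X$ and outputs $Y$ is \emph{realizable} if $\forall X\exists Y\psi$ is true in the behavioral semantics. So, for each $X$ and $Y$, there is a closed context $C$ such that $\psi$ is realizable iff $C[\psi]$ is classically satisfiable.

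\section{The Limits of Contexts}

\subsection{Extracting plans}

Reducing planning to reasoning should also produce the plan. This can mean producing its description, or defining its executions. The residual bound separates the two. Recall that $L$ is a \emph{safety} language if every word outside $L$ has a prefix with empty residual, and a \emph{co-safety} language if its complement is a safety language.

\begin{theorem}\label{thm:plans}
Fix inputs $X$ and outputs $Y\neq\emptyset$, and let $V=X\cup Y$.
\begin{enumerate}
\item There is a context $C$ such that, for every realizable $\psi$, the models of $C[\psi]$ are exactly the traces that eventually repeat the code of one finite-state winning strategy. For unrealizable $\psi$, there are no models.
\item There is a context $C$ such that, for every realizable safety or co-safety $\psi$, the models of $C[\psi]$ are exactly the outcomes of one winning strategy.
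\item No context has the property in item 2 for all realizable \LTL formulas.
\end{enumerate}
\end{theorem}

\begin{proof}
A realizable $L$ has a winning Mealy machine of size elementary in any B\"uchi automaton for $L$~\cite{BL69,Tho97}. So exhaustive search finds in elementary time the length-lexicographically first binary code $c_L$ of such a machine. This code depends only on $L$. Take two variables in $Z$, so that $\Gamma$ has letters for $0$, $1$ and a separator $\#$. Let $\Phi(L)=\Gamma^*(c_L\#)^\omega$, or $\Phi(L)=\emptyset$ if $L$ is unrealizable. These languages have one residual, so Theorem~\ref{thm:main} gives item 1.

If $L$ is safety or co-safety, realizability is a safety or reachability game on the residual automaton. Such games have positional winning strategies. Order the residuals by their least representatives, and take the first positional winning strategy, if there is one. Let $\Phi(L)$ be its set of outcomes, and let $\Phi(L)=\emptyset$ in all other cases. This operator is elementary, and $\ind(\Phi(L))\le\ind(L)+1$. Theorem~\ref{thm:main} gives item 2.

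For item 3, take $y\in Y$ and $\psi_k=\G\F y\wedge\G\F\bigwedge_{i<k}\X^i\neg y$. Each $\psi_k$ is realizable and has one residual. If $C$ existed, by Theorem~\ref{thm:necessary} each $\Lang(C[\psi_k])$ would have at most $r$ residuals, with $r$ independent of $k$. This language contains exactly one trace $w$ on which all inputs are always false. Its residual by a prefix of $w$ also contains exactly one such trace, the corresponding suffix of $w$. So $w$ has at most $r$ distinct suffixes. But $w$ satisfies $\psi_k$, so it has $k$ suffixes that differ in the distance to the next $y$. This is impossible for $k>r$.
\end{proof}

\subsection{Flat contexts}

A context is \emph{flat} if the hole never occurs in the scope of a temporal operator. The conformant context $\exists Y\forall X\,\hole$ is flat. The contexts given by Lemma~\ref{lem:mso} put a single $\F$ above each hole, and this cannot be avoided.

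\begin{theorem}\label{thm:flat}
No flat context defines realizability, even for formulas with one input, one output, and $\X$ as their only temporal operator.
\end{theorem}

\begin{proof}
After renaming bound variables, a closed flat context takes the form $Q_1z_1\dots Q_rz_r\,\chi$. Here $\chi$ is a Boolean combination of \QLTL formulas without holes and of statements $(z_i,z_j)\in L$. Suppose membership in $L$ depends only on the first $\ell$ letters, so that $L$ is given by a truth table of $4^\ell$ bits. Every such $L$ is defined by a formula that uses only $\X$. We compute the value of the context from the table by a circuit.

The formulas without holes in $\chi$ have finitely many residuals altogether. Let the type of a tuple $(s_1,\dots,s_r)$ of infinite bit sequences be the set of those residuals that contain it. For $i<r$, let the type of $(s_1,\dots,s_i)$ be the set of types of its extensions $(s_1,\dots,s_{i+1})$. The number of types depends only on the context.

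By downward induction on $i$, the truth of $Q_{i+1}z_{i+1}\dots Q_rz_r\,\chi$ depends only on $L$, the first $\ell$ bits of $z_1,\dots,z_i$, and the type of the remaining suffixes. Use one gate for each choice of these bits and this type. For $i=r$ it computes a function of constantly many table entries. For $i<r$ it is the conjunction or disjunction of the gates given by any $\ell$ bits for $z_{i+1}$ and any member of the type. The circuit has constant depth and size $2^{O(\ell)}$.

Now split a string of $2^\ell$ bits into two halves, with parities $p$ and $p'$. Its parity is $(p\vee p')\wedge(\neg p\vee\neg p')$, and the negation of its parity is $(p\vee\neg p')\wedge(\neg p\vee p')$. Unfolding this $\ell$ times gives a game of $\ell$ rounds, in which the input picks a conjunct and the output picks a disjunct. The $4^\ell$ entries of its table are literals, and the game is realizable iff the parity is odd. A flat context for realizability would thus give constant-depth circuits of polynomial size for parity. Such circuits do not exist~\cite{FSS84}.
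\end{proof}

\section{Related Work in Formal Methods}

It is known that quantifiers of a strategic kind can be \emph{eliminated} over $\omega$-words. Kaiser~\cite{Kai11} shows that game quantification preserves regularity. Kuperberg, Niwi\'nski, Parys and Skrzypczak~\cite{KNPS26} eliminate game quantifiers and index quantifiers from \MSO. Bellier, Benerecetti, Della Monica and Mogavero~\cite{BBDM23} prove that the behavioral fragment of their Good-for-Game \textsc{qptl} is as expressive as classic \QLTL. In these results the classic formula is constructed from the given specification, by way of automata. In Theorem~\ref{thm:behavioral} it is fixed before the specification is known. The distinction is the one between definability and \emph{uniform} definability, studied for dependence logics in~\cite{Gal13,Yan17}, where it leads to negative results. Finkbeiner and Tentrup~\cite{FT15} use \QLTL to search for a bounded number of traces that refute realizability, and show that finitely many traces do not always suffice.

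The closest techniques come from work on non-regular extensions of \MSO. Zetzsche, Kuske and Lohrey~\cite{ZKL17} define the Myhill--Nerode equivalence of an added language by closure operations, and use it to simulate machines. Boja\'nczyk, Kelmendi, Stefa\'nski and Zetzsche~\cite{BKSZ20} treat $\omega$-languages with a neutral letter by exchanging words along infinite families of intervals. They also observe that having finitely many residuals is inherited by all definable languages, which is the qualitative form of the residual bound in Theorem~\ref{thm:necessary}. Lemmas~\ref{lem:residual} and~\ref{lem:equal} build on these ideas. Those papers fix one non-regular language and prove undecidability. Here one formula must work for all regular languages, and there is no neutral letter with which to pad words to the same length. This is the reason for the length adjustment in Lemma~\ref{lem:equal} and for Lemma~\ref{lem:bound}.

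Some other ingredients are classical. Counters of the kind in Lemma~\ref{lem:compute} give the lower bounds for \MSO and \QLTL~\cite{Sto74,SVW87}. The induction in Lemma~\ref{lem:closure} is the familiar one for products reduced by the cofinite filter. Step 1 of Lemma~\ref{lem:bound} is a quantitative form of the structure theorem for slender regular languages~\cite{Sha94}. Nested sets of states, as in Lemma~\ref{lem:bres}, go back to work on hierarchical games~\cite{PR79}. Guessing a computation with second-order quantifiers is the method of Fagin's theorem~\cite{Fag74}. In Corollary~\ref{cor:capture}, however, the input is a language, and the formula has to find the space in which to write it down.

\section{Conclusion}

Over fixed sets of variables, the derived connectives of \QLTL are exactly the elementary, residually bounded operators on $\omega$-regular languages. Behavioral and weak-behavioral prefixes are among them. Classic \QLTL can therefore express synthesis with the specification left untouched, provided the specification may be evaluated at later instants. It can return the description of a plan for every realizable goal, but cannot uniformly define the plan's executions for all of them.

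We have not tried to minimize our contexts. We leave open the least quantifier alternation of a context for realizability, and whether a similar characterization holds for \MSO on infinite trees.

\begin{thebibliography}{99}\small

\bibitem{Arn85} A. Arnold. A syntactic congruence for rational $\omega$-languages. \emph{Theoret. Comput. Sci.} 39, 1985.

\bibitem{BBDM23} D. Bellier, M. Benerecetti, D. Della Monica, F. Mogavero. Good-for-Game QPTL: An alternating Hodges semantics. \emph{ACM Trans. Comput. Log.} 24, 2023. arXiv:2104.06085.

\bibitem{BKSZ20} M. Boja\'nczyk, E. Kelmendi, R. Stefa\'nski, G. Zetzsche. Extensions of $\omega$-regular languages. \emph{LICS}, 2020. arXiv:2002.09393.

\bibitem{BL69} J. R. B\"uchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. \emph{Trans. Amer. Math. Soc.} 138, 1969.

\bibitem{CDV02} D. Calvanese, G. De Giacomo, M. Y. Vardi. Reasoning about actions and planning in LTL action theories. \emph{KR}, 2002.

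\bibitem{DP21} G. De Giacomo, G. Perelli. Behavioral QLTL. arXiv:2102.11184, 2021.

\bibitem{Fag74} R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In \emph{Complexity of Computation}, SIAM--AMS Proc. 7, 1974.

\bibitem{FT15} B. Finkbeiner, L. Tentrup. Detecting unrealizability of distributed fault-tolerant systems. \emph{Log. Methods Comput. Sci.} 11, 2015.

\bibitem{FSS84} M. Furst, J. B. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory} 17, 1984.

\bibitem{Gal13} P. Galliani. Epistemic operators in dependence logic. \emph{Studia Logica} 101, 2013.

\bibitem{Green69} C. Green. Application of theorem proving to problem solving. \emph{IJCAI}, 1969.

\bibitem{Kai11} \L. Kaiser. \emph{Logic and Games on Automatic Structures}. LNCS 6810, Springer, 2011.

\bibitem{KNPS26} D. Kuperberg, D. Niwi\'nski, P. Parys, M. Skrzypczak. Generalised quantifiers based on Rabin-Mostowski index. arXiv:2601.04739, 2026.

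\bibitem{KV01} O. Kupferman, M. Y. Vardi. Synthesizing distributed systems. \emph{LICS}, 2001.

\bibitem{MS95} D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. \emph{Theoret. Comput. Sci.} 141, 1995.

\bibitem{PP04} D. Perrin, J.-\'E. Pin. \emph{Infinite Words: Automata, Semigroups, Logic and Games}. Elsevier, 2004.

\bibitem{PR79} G. L. Peterson, J. H. Reif. Multiple-person alternation. \emph{FOCS}, 1979.

\bibitem{PR89} A. Pnueli, R. Rosner. On the synthesis of a reactive module. \emph{POPL}, 1989.

\bibitem{Sha94} J. Shallit. Numeration systems, linear recurrences, and regular sets. \emph{Inform. and Comput.} 113, 1994.

\bibitem{SVW87} A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for B\"uchi automata with applications to temporal logic. \emph{Theoret. Comput. Sci.} 49, 1987.

\bibitem{Sto74} L. J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

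\bibitem{Tho97} W. Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, vol. 3, Springer, 1997.

\bibitem{Yan17} F. Yang. Uniform definability in propositional dependence logic. \emph{Rev. Symb. Log.} 10, 2017.

\bibitem{ZKL17} G. Zetzsche, D. Kuske, M. Lohrey. On Boolean closed full trios and rational Kripke frames. \emph{Theory Comput. Syst.} 60, 2017.

\end{thebibliography}
\end{document}
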